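# The Price of Link Privacy for Eigenvalue Estimation in Consensus Networks

Claude

*Autonomous unpublished manuscript*

Abstract— **Consider $N$ agents running a linear consensus algorithm on an undirected network. An administrator wants all eigenvalues of the state matrix, while each link must remain differentially private at a fixed level $\epsilon\le1$. We determine two worst-case error exponents for this task. Under pure privacy, the optimal mean absolute error over weighted networks is $N^{-1/2+o(1)}$. Under $(\epsilon,\delta)$-privacy, with $\delta$ inverse polynomial and at a sufficiently fine quasi-polynomial resolution, the optimal error in the ranks of the eigenvalues is $N^{1/3}$ up to logarithmic factors. The second bound comes from an attack: on certain unweighted networks of degree at most five, eigenvalues that are more accurate by a polylogarithmic factor reveal 99% of $N^{2/3-o(1)}$ random secret links. The upper bounds use a trusted party that knows the network. The lower bounds hold for every mechanism and every estimator.**

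## I. Introduction

The state matrix of a consensus network carries two kinds of information. Its entries say who interacts with whom, which is often sensitive. Its eigenvalues give the decay rates of the modes, which an operator needs to monitor [2]. Eigenvalues carry no agent labels, so one may hope to release them accurately while hiding the links.

Katewa, Chakrabortty and Gupta [1] raised this possibility. They protected the topology by adding Laplace noise to the outputs of the agents, and argued that an administrator who needs only eigenvalues has an advantage over an eavesdropper who needs the topology. They measured the trade-off numerically and suggested that a better estimator could remove the eigenvalue error [1, Remarks 2.4 and 2.5]. We ask how small this error can be when the mechanism and the estimator are both arbitrary and the unit of differential privacy (DP) is one link.

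Mechanisms for edge-private graph eigenvalues appear in [4]–[6], and [5] gives a small example in which an eigenvalue exposes a link. They add noise of scale at least of order $1/\epsilon$ to each eigenvalue. At bounded degree, this is comparable to the width of the whole spectrum. The bounds in [7], [8] concern releasing the Laplacian matrix itself, so their lower bounds do not apply to eigenvalues alone. For $N$ ordinary private numbers in an interval, the sorted list can be released with mean error $\mathrm{polylog}(N)/(\epsilon N)$ [9]. Changing a link, like changing one such number, alters the count below any threshold by at most one. Nevertheless, we show that eigenvalues are polynomially harder to release.

For fixed $0<\epsilon\le 1$, our contributions are the following.

- *Eigenvalues can identify the topology* (Theorem 4.7). We construct connected unweighted networks of degree at most five with $N^{2/3}/\mathrm{polylog}(N)$ secret links. For almost all settings of these links, any estimate of the spectrum with rank error $\alpha$ at resolution $\exp(-C\log^4N)$ reveals all but $144\alpha^2$ of them.
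- *Approximate privacy* (Theorems 3.1 and 4.8). At this resolution, and for inverse polynomial $\delta$, the optimal worst-case rank error is $N^{1/3}$ up to logarithmic factors.
- *Pure privacy* (Theorems 3.1 and 5.3). For $\delta=0$, as in [1], the optimal worst-case mean error over weighted networks is $N^{-1/2+o(1)}$. This statement involves no resolution parameter.

The upper bounds are elementary. They balance discretization against composition, as is also done for continual release [10]. The work is in the lower bounds. Wiring each of $m$ secret links to each of $m$ frequencies takes $m^2$ agents, and reconstruction then gives only $N^{1/4}$. To reach $N^{1/3}$, we make the network carry out a fast Walsh–Hadamard transform, with the intermediate sums stored as sizes of eigenvalue clusters. To reach the pure exponent, we let the links hold a locally decodable code [14] that the spectrum decodes.

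The final steps are the known reconstruction [11], [12] and packing [13] arguments. The idea of evaluating a linear algebraic computation through a spectral gap comes from span program algorithms [15]. Other borrowed tools are credited where they are used.

## II. Problem Formulation

### A. Mathematical Notation

$\|\cdot\|$ is the Euclidean or spectral norm. The letters $c,C$ denote positive absolute constants that may change between statements, and $\log$ has base two. For a symmetric matrix $A$, let $F_A(t)$ be the number of eigenvalues that are at most $t$.

We use the Weyl and Davis–Kahan perturbation bounds [20]. We also use the inertia formula: if $Z$ is an invertible principal block of a symmetric matrix $A$, the numbers of negative eigenvalues of $Z$ and of its Schur complement add up to that of $A$.

### B. Consensus Algorithm

At each step, the agents multiply their joint state by a matrix $P\in\mathbb R^{N\times N}$.

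*Assumptions A1:* $P$ is symmetric, nonnegative, stochastic and irreducible, and has a positive diagonal.

We call such a $P$ a *network*. Its eigenvalues $\lambda_1\le\dots\le\lambda_N$ lie in $(-1,1]$. A *unit network* has the form $P=I-L/6$, where $L$ is the Laplacian of a connected, simple, unweighted graph of maximum degree at most five.

### C. Eigenvalue Identification

An estimate is a sorted list $\hat\lambda\in[-1,1]^N$, with counting function $\hat F$. Its *mean error* is
$$\mathrm{err}=\frac1N\sum_i|\hat\lambda_i-\lambda_i|=\frac1N\int|\hat F(t)-F_P(t)|\,dt. \tag{1}$$

**Definition 2.1:** *Accuracy:* An estimate is $(\alpha,\tau)$-accurate if
$$F_P(t-\tau)-\alpha\le\hat F(t)\le F_P(t+\tau)+\alpha\quad\text{for all }t.$$

We call $\alpha$ the *rank error* and $\tau$ the *resolution*. For integer $\alpha$, accuracy gives $\lambda_{i-\alpha}-\tau\le\hat\lambda_i\le\lambda_{i+\alpha}+\tau$. For $\tau=0$, it says that the Kolmogorov distance between the spectral distributions is at most $\alpha/N$. Integrating over $[-1,1]$ shows that an accurate estimate has
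$$\mathrm{err}\le2\alpha/N+2\tau. \tag{2}$$

### D. Differential Privacy for Links

**Definition 2.2:** *Adjacency:* Networks $P,P'$ are adjacent if they differ in the weight of one link, that is, $P-P'=w(e_i-e_j)(e_i-e_j)^T$ for some $i,j,w$.

**Definition 2.3:** *Differential Privacy:* A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if, for all adjacent $P,P'$ and all events $S$,
$$\mathbb P[\mathcal M(P)\in S]\le e^\epsilon\,\mathbb P[\mathcal M(P')\in S]+\delta.$$

For networks joined by $r$ adjacency steps, iteration gives the same inequality with parameters $(r\epsilon,\,re^{r\epsilon}\delta)$. This is called group privacy.

**Remark 2.4:** A mechanism may include any excitation of the network, any noise, any observation time and any estimator. In [1], adjacency means $\|P-P'\|\le\beta$. That relation allows a constant fraction of the eigenvalues to move by order $\beta$ at once, so the mean error cannot vanish as $N$ grows. This is why we work with single links.

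**Problem Objective:** Find the smallest worst-case rank error and mean error of a DP estimate of the spectrum.

## III. Differential Privacy Mechanism

The following mechanism is run by a party that knows $P$.

**Theorem 3.1:** Let $N\ge2$, $1/N\le\epsilon\le1$, $0<\tau\le1$ and $h=\lceil\log(2/\tau)\rceil$. There is an $(\epsilon,\delta)$-DP mechanism that, on every network, is $(\alpha,\tau)$-accurate with probability at least $1-1/N$, where
$$\alpha\le\begin{cases}Ch\ln(hN)\,(N/\epsilon)^{1/2},&\delta=0,\\[2pt] C\sqrt{h\ln(1/\delta)}\,\ln(hN)\,N^{1/3}\epsilon^{-2/3},&0<\delta\le1/2.\end{cases}$$

*Proof:* Fix $K\le N$ and put $R_j=\lceil jN/K\rceil$. For each $j=1,\dots,K$, bisect $[-1,1]$ a total of $h$ times. At each midpoint, evaluate $F_P$ with fresh Laplace noise of scale $\sigma$, and keep the left half exactly when the answer is at least $R_j$. Output the final right endpoint with multiplicity $R_j-R_{j-1}$.

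By rank-one interlacing, each of the $Kh$ queries has sensitivity one. Basic composition gives $(\epsilon,0)$-DP with $\sigma=Kh/\epsilon$. Advanced composition [3, Theorem 3.20] states that $T$ adaptive $(\epsilon_0,0)$-DP queries are $(\epsilon_0\sqrt{2T\ln(1/\delta)}+T\epsilon_0(e^{\epsilon_0}-1),\delta)$-DP. It gives $(\epsilon,\delta)$-DP with $\sigma=4\sqrt{Kh\ln(1/\delta)}/\epsilon$.

With probability at least $1-1/N$, all noises have modulus at most $\xi=\sigma\ln(KhN)$. The $j$th final interval $[a_j,b_j]$ then satisfies
$$b_j-a_j\le\tau,\qquad F_P(a_j)<R_j+\xi,\qquad F_P(b_j)\ge R_j-\xi.$$
So $b_j\le t$ implies $R_j\le F_P(t)+\xi$, and $R_j\le F_P(t-\tau)-\xi$ implies $b_j\le t$. Hence $\alpha=\xi+\lceil N/K\rceil$ suffices. Take $K=\lceil(\epsilon N)^{1/2}\rceil$ and $K=\lceil(\epsilon N)^{2/3}\rceil$ in the two cases. ■

## IV. Topology Identification From Eigenvalues

We first show that the spectrum of a unit network can evaluate a class of computations on subspaces. We then design a computation that exposes its input.

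### A. From Symmetric Matrices to Networks

The first lemma adapts the two-lift of a signed graph [16]. Throughout, $x\in\{0,1\}^m$ is the secret.

**Lemma 4.1:** Let $M(x)=M(0)+2\,\mathrm{diag}(x,0)$ be symmetric of order $n$. Let the integer $\mu\ge3$ bound the absolute row sums of $M(0)$, and put $\chi=2\mu+3$. For every $r\ge1$ and $N\ge\chi rn$ there are networks $P(x)$ on $N$ agents such that:

(i) Each bit $x_i$ is the indicator of $r$ links, and all other links are fixed. Flipping a bit takes $r$ adjacency steps.

(ii) The spectrum of $P(x)$ consists of $r$ copies of $1-(\mu+1+\lambda)/\chi$ for each eigenvalue $\lambda$ of $M(x)$, together with a list that does not depend on $x$.

If $\mu=3$ and $M(0)$ has zero diagonal and entries in $\{0,\pm1\}$, all networks involved can be taken to be unit networks, with $6$ in place of $\chi$ in (ii).

*Proof:* By passing to a direct sum of $r$ copies, each with its own bits, we may assume $r=1$. Write $M=M(0)$, and create agents $a^+,a^-$ for each index $a$. For $a\ne b$, insert the links $a^+b^+,a^-b^-$ if $M_{ab}<0$ and the links $a^+b^-,a^-b^+$ if $M_{ab}>0$, with weight $|M_{ab}|$. Put
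$$h_a=\mu+1+M_{aa}-\sum_{b\ne a}|M_{ab}|\in[1,2\mu+1].$$
Add $\lceil h_a\rceil$ auxiliary agents, each joined to both $a^+$ and $a^-$ with weight $h_a/\lceil h_a\rceil$. Join all auxiliary agents in a path of unit weight, and extend this path until there are $N$ agents. Finally, insert the unit link $i^+i^-$ when $x_i=1$.

The graph is connected and its weighted degrees are below $\chi$. So $P(x)=I-L(x)/\chi$ satisfies A1, where $L(x)$ is the Laplacian. The swap $a^+\leftrightarrow a^-$ commutes with $L(x)$. On antisymmetric vectors, $L(x)$ acts as $(\mu+1)I+M(x)$. On symmetric vectors, the links $i^+i^-$ contribute nothing. This proves (ii). In the last case all weights are one and all degrees are at most five. ■

### B. Computing With Eigenvalue Clusters

**Definition 4.2:** *Subspace Program:* A program is a rooted tree with all leaves at depth $d\ge1$. Each vertex $v$ has a dimension $n_v$, equal to $m$ at the root. Each child $w$ of $v$ has an integer matrix $W_w\in\mathbb Z^{n_w\times n_v}$. On input $x$, define
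$$V_{\rm root}=\mathrm{span}\{e_i:x_i=0\},\qquad V_w=(W_wV_v)^\perp\subseteq\mathbb R^{n_w},$$
and let $\Pi_v$ be the orthogonal projector onto $V_v$. The outputs are the numbers $\dim V_v$ at the leaves. The *size* is $\sum_vn_v$ plus the number of nonzero entries of all the $W_w$.

Fix $\kappa\ge2$ that bounds every $\|W_w\|$ and every number of children. An input is *regular* if all nonzero singular values of all the products $W_w\Pi_v$ are at least $1/\kappa$.

**Lemma 4.3:** For every program there are a symmetric matrix $H(x)=H(0)+\mathrm{diag}(x,0)$ of order $\sum_vn_v$, numbers $E_v\in[0,1]$ and $g\in[2^{2-b},1]$, and an integer $b=O(d^2\log\kappa)$ such that:

(i) The entries of $H(0)$ are multiples of $2^{-b}$ in $[-1,1]$. The number of nonzero entries is at most twice the size.

(ii) For every regular $x$ and leaf $v$, exactly $\dim V_v$ eigenvalues of $H(x)$ are at distance less than $g$ from $E_v$, and all of these are within $g/4$ of $E_v$.

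*Proof:* The notation $O^*(\cdot)$ hides a factor $C\kappa^C$. Let $\Lambda=\kappa^{O(1)}$ be a power of two that is large compared with the finitely many such factors below. Define
$$\rho_\ell=\Lambda^{-2(d+1-\ell)},\qquad g_0=1,\qquad s_\ell=\rho_\ell g_\ell,\qquad g_{\ell+1}=\rho_\ell^2s_\ell/\Lambda.$$
Then $\rho_{\ell+1}=\Lambda^2\rho_\ell$ and $s_{\ell+1}=\Lambda\rho_\ell^3s_\ell$.

The blocks of $H$ are indexed by the tree. The root block is $\mathrm{diag}(x)$, and $E_{\rm root}=0$. For the $j$th child $w$ of a vertex $v$ at depth $\ell$, set
$$E_w=E_v+2js_\ell,\qquad H_{ww}=E_wI,\qquad H_{wv}=H_{vw}^T=\rho_\ell s_\ell W_w.$$
All other blocks vanish. Then (i) holds with $2^{-b}=s_d$. By induction, the numbers $E_w$ at depth $\ell+1$ are at least $2s_\ell$ apart.

Let $H_\ell$ be the restriction of $H(x)$ to depths at most $\ell$. We prove the following for each $v$ at depth $\ell$.

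$(*)$ Every eigenvalue of $H_\ell$ at distance less than $g_\ell$ from $E_v$ is within $s_\ell$ of $E_v$. The spectral projector $Q_v$ of these eigenvalues satisfies $\|Q_v-\Pi_v\|\le\rho_\ell$, where $\Pi_v$ is extended by zero.

Projectors at distance less than one have equal rank. So $(*)$ at depth $d$ gives (ii) with $g=g_d$. At depth zero, $(*)$ is immediate.

Assume $(*)$ at depth $\ell<d$. Fix a child $w$ of $v$, and abbreviate $\rho=\rho_\ell$, $s=s_\ell$, $W=W_w$. Placing block $w$ first,
$$\frac{H_{\ell+1}-E_wI}{s}=\begin{bmatrix}0&B\\B^T&Z\end{bmatrix},\qquad B=\rho WJ,$$
where $J$ restricts a vector to block $v$. Here $Z=Z_0+O^*(\rho)$, and $Z_0$ is the direct sum of $(H_\ell-E_wI)/s$ and scalar blocks of modulus at least two.

On the range of $Q_v$, the eigenvalues of $(H_\ell-E_wI)/s$ lie in $[-3\kappa,-1]$. Its other eigenvalues have modulus at least $1/(2\rho)$. Thus $\|Z_0^{-1}\|\le1$ and $Z^{-1}=Z_0^{-1}+O^*(\rho)$. The matrix $Y'=-sQ_v(H_\ell-E_wI)^{-1}Q_v$ satisfies $Q_v/(3\kappa)\preceq Y'\preceq Q_v$. Put $Y=\Pi_vY'\Pi_v$, viewed on block $v$. By $(*)$,
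$$-JZ^{-1}J^T=Y+O^*(\rho),\qquad \Pi_v/(4\kappa)\preceq Y\preceq\Pi_v. \tag{3}$$
Consequently $WYW^T$ has kernel exactly $V_w$. By regularity, its nonzero eigenvalues are at least $1/(4\kappa^3)$.

We now apply a Schrieffer–Wolff rotation [17]. Put
$$A_0=\begin{bmatrix}0&0\\0&Z\end{bmatrix},\quad A_1=\begin{bmatrix}0&B\\B^T&0\end{bmatrix},\quad X=\begin{bmatrix}0&BZ^{-1}\\-Z^{-1}B^T&0\end{bmatrix}.$$
Then $X$ is skew-symmetric, $\|X\|=O^*(\rho)$ and $[A_0,X]=-A_1$. All higher commutators therefore involve only $A_1$ and $X$, and
$$e^{-X}(A_0+A_1)e^X=A_0+\tfrac12[A_1,X]+O^*(\rho^3).$$
The matrix $\frac12[A_1,X]$ is block diagonal, with first block $-BZ^{-1}B^T$. By (3), the right side equals
$$(\rho^2WYW^T)\oplus Z'+O^*(\rho^3),\qquad Z'=Z+O^*(\rho^2).$$
The direct sum has kernel $V_w$, and its other eigenvalues have modulus at least $\rho^2/(4\kappa^3)$.

By Weyl's bound, each eigenvalue of $A_0+A_1$ has modulus at most $\Lambda\rho^3=s_{\ell+1}/s$ or at least $\rho^2/\Lambda=g_{\ell+1}/s$. By the Davis–Kahan bound and $\|e^X-I\|=O^*(\rho)$, the projector of the first group is within $O^*(\rho)\le\rho_{\ell+1}$ of $\Pi_w$. This proves $(*)$ at depth $\ell+1$. ■

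Next we remove the weights. Replacing integer coefficients by auxiliary variables is familiar for linear systems [18]. Here the eigenvalue counts must survive the replacement as well.

**Lemma 4.4:** Let $H(x)=H(0)+\mathrm{diag}(x,0)$ be symmetric. Suppose that the order of $H(0)$ and its number of nonzero entries are at most $z\le2^b$, and that its entries are multiples of $2^{-b}$ in $[-1,1]$. Then there is a matrix $M(x)$ of order $O(zb)$, as in the last case of Lemma 4.1, and there are numbers $\theta\ge2^{-Cb}$ and $\nu$, independent of $x$, such that
$$F_{M(x)}(\theta t)=\nu+F_{H(x)}(t)$$
whenever $|t|\le2$ and $t$ is at distance at least $2^{-b}$ from the spectrum of $H(x)$.

*Proof:* Let $G=2\cdot4^b$. The form $Gu^TH(x)u$ is a sum of at most $z$ terms $2(ku_a)u_{a'}$, with integers $|k|\le G$, and of the terms $2x_i(2^bu_i)^2$.

Compute each factor in a gate of its own by a linear circuit with inputs $u$. Each gate is plus or minus an earlier variable, or the sum of two distinct earlier variables. Each gate is used at most twice and each input once. Doubling takes two copies and a sum. With copying trees and binary expansions, $O(zb)$ gates and depth $O(b)$ suffice. The form becomes a quadratic form $Q_x(y)$ in the gate values $y$, with terms $2y_ay_{a'}$ and $2x_iy_{a(i)}^2$.

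Attach to each input an *amplifier*: one copy gate followed by $p$ doublings, where $p=C_0b$ and $C_0$ is a large integer. Its gates do not occur in $Q_x$. Introduce a multiplier $\xi_a$ for every gate, and let $M(x)$ be the matrix of the form
$$Q_x(y)+2\sum_a\xi_a\big(y_a-\text{the expression defining gate }a\big)$$
in the variables $(u,y,\xi)$. Each row has at most three nonzero off-diagonal entries, all equal to $\pm1$. The only diagonal entries that can be nonzero are the $2x_i$. So $M(x)$ has the required form after reordering.

With the inputs first, write
$$M(x)=\begin{bmatrix}0&B\\B^T&Z\end{bmatrix},\quad B=[B_1\ B_2],\quad Z=Z_1\oplus Z_2,\quad Z_i=\begin{bmatrix}Q_i&T_i^T\\T_i&0\end{bmatrix}.$$
Index 1 refers to the circuit and index 2 to the amplifiers. The $T_i$ are unit triangular and $Q_2=0$. Thus $Z$ is invertible and its form vanishes on a subspace of half the dimension. It therefore has exactly $\nu$ negative eigenvalues, where $\nu$ is the number of gates. The entries of $T_i^{-1}$ are signed path counts, so
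$$\|Z_1^{-1}\|\le2^{Cb},\qquad\|Z_2^{-1}\|\le4p2^p.$$

For fixed $u$, the stationary point in $(y,\xi)$ is $-Z^{-1}B^Tu$. At this point the gates take their computed values and the amplifier multipliers vanish. Therefore
$$-BZ^{-1}B^T=GH(x),\qquad B_2Z_2^{-2}B_2^T=\zeta I,$$
where $\zeta\in[4^p,4p4^p]$ is the sum of the squared gate values of an amplifier with input one.

Let $\theta=G/\zeta$ and $E=\theta t$. For large $C_0$ we have $|E|\,\|Z^{-1}\|\le1/2$, so $Z-EI$ also has $\nu$ negative eigenvalues. Use the identity
$$(Z-EI)^{-1}=Z^{-1}+EZ^{-2}+E^2Z^{-1}(Z-EI)^{-1}Z^{-1}.$$
The Schur complement of $Z-EI$ in $M(x)-EI$ is then
$$G(H(x)-tI)-E(I+B_1Z_1^{-2}B_1^T)-E^2BZ^{-1}(Z-EI)^{-1}Z^{-1}B^T.$$
Since $\|Z^{-1}B^T\|^2\le\zeta+2^{Cb}$, the last two terms have total norm at most $2^{Cb}p2^{-p}<1$. All eigenvalues of the first term have modulus at least $G2^{-b}>1$. The inertia formula completes the proof. ■

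**Proposition 4.5:** Consider a program of depth $d$ and size $z$, and put $b=d^2\log\kappa+\log z$. For $r\ge1$ and $N\ge Crzb$, there are unit networks $P(x)$ satisfying Lemma 4.1(i) and a decoder with the following property. If $x$ is regular and $\tau\le2^{-Cb}/N$, the decoder computes every output to within $2\alpha/r$ from any $(\alpha,\tau)$-accurate estimate for $P(x)$.

*Proof:* Apply Lemmas 4.3, 4.4 and 4.1 in turn. For a leaf $v$, the function $F_{H(x)}$ is constant on each of the two intervals $E_v\pm[g/2,3g/4]$, and its two values differ by $\dim V_v$. These intervals are at distance at least $g/4$ from the spectrum, so Lemma 4.4 applies on them.

The map $t\mapsto1-(4+\theta t)/6$ sends them to intervals of length $\theta g/24$. In each image, choose a point at distance at least $\theta g/(48(N+1))>\tau$ from the endpoints and from the fixed list of Lemma 4.1(ii). The two points do not depend on $x$. At both of them $|\hat F-F_P|\le\alpha$. The values of $F_P$ at the two points differ by $r\dim V_v$ plus a known constant. ■

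### C. The Reconstruction Attack

We need sparse matrices that are well conditioned on a given subspace. The decreasing row densities below are in the spirit of LT codes [19].

**Lemma 4.6:** Let $R\ge\max(n,n',2)$ be an integer, and let $W$ be an $n'\times n$ matrix with independent entries. An entry of row $i$ is uniform on $\{1,\dots,R\}$ with probability $\min(1,4\ln(R)/i)$, and is zero otherwise. For any fixed subspace $V\subseteq\mathbb R^n$ of dimension $s\le n'$, with probability at least $1-2n'/R$,
$$\|Wu\|\ge R^{-C\log R}\|u\|\quad\text{for all }u\in V.$$
The expected number of nonzero entries is $O(n\log^2R)$.

*Proof:* The last claim is a harmonic sum. Let $w_1,\dots,w_s$ be the projections of the first $s$ rows onto $V$. Fix $i\le s$, with $2^j\le i<2^{j+1}$. Let $U$ be the subspace of $V$ orthogonal to all $w_{i'}$ with $2^j\le i'\le s$ and $i'\ne i$. It is independent of row $i$, and $\dim U\ge2^j>i/2$.

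The numbers $\|\Pi_Ue_a\|^2\le1$ sum to $\dim U$, so at least $i/4$ of them are at least $1/(4n)$. Row $i$ vanishes on all these coordinates with probability at most $1/R$. Otherwise, condition on its support and on all its entries except one nonzero entry at such a coordinate. Then $\Pi_Uw_i$ is uniform on $R$ collinear points with spacing at least $1/(2\sqrt n)$. Hence, except with total probability $2/R$,
$$\|\Pi_Uw_i\|\ge1/(4\sqrt n). \tag{4}$$

Suppose (4) holds for all $i$. Given coefficients $c_i$, put $y_j=\sum_{2^j\le i\le s}c_iw_i$. Projecting onto $U$ gives $|c_i|\le4\sqrt n\,\|y_j\|$ for $2^j\le i<2^{j+1}$. Since $\|w_i\|\le R\sqrt n$, it follows that $\|y_{j+1}\|\le5R^3\|y_j\|$. Iterating gives $\|(c_i)\|\le R^{C\log R}\|y_0\|$. This bounds the least singular value of the square matrix formed by $w_1,\dots,w_s$ in an orthonormal basis of $V$, which proves the claim. ■

**Theorem 4.7:** Let $m$ be a sufficiently large power of two, $r\ge1$ and $N\ge Crm^{3/2}\log^7m$. There are unit networks $P(x)$, $x\in\{0,1\}^m$, satisfying Lemma 4.1(i), and a decoder, such that the following holds for all but a fraction $1/m$ of the inputs $x$. From any $(\alpha,\tau)$-accurate estimate for $P(x)$ with $\tau\le\exp(-C\log^4N)$, the decoder recovers all but at most $144(\alpha/r)^2$ bits of $x$.

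*Proof:* Let $m=2^k$, and index the bits of $x$ by $\{0,1\}^k$. Dot products and sums of binary indices are taken modulo two. The idea is that a sum of $2^\ell$ random bits fluctuates by only about $2^{\ell/2}$. After centering, it can be stored as the dimension of a subspace in a space of about that dimension.

*The program.* The vertices at depth $\ell\le k$ are the strings $\omega\in\{0,1\}^\ell$. The space of $\omega$ is a direct sum of *registers* $a=(\omega,\gamma,p)$, with $\gamma\in\{0,1\}^{k-\ell}$ and $p\in\{0,1\}$. Register $a$ is responsible for the set of concatenated indices
$$I_a=\{i\gamma:\ i\in\{0,1\}^\ell,\ \omega\cdot i=p\}.$$
At the root, the register with $p=0$ is the coordinate $\gamma$, and the one with $p=1$ is the zero space. Register $a=(\omega\beta,\gamma,p)$ of the child $\omega\beta$ reads the two registers
$$a'=(\omega,0\gamma,p),\qquad a''=(\omega,1\gamma,p+\beta).$$
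Thus $I_a$ is the disjoint union of $I_{a'}$ and $I_{a''}$. At the leaves we keep only $p=0$.

A given child reads each register of its parent at most once. Its matrix is therefore block diagonal up to ordering, with an $n_a\times(n_{a'}+n_{a''})$ block $W_a$ for each register. The subspaces split accordingly:
$$V_a=\big(W_a(V_{a'}\oplus V_{a''})\big)^\perp.$$

*The dimensions.* Let $x$ be uniform. At the root put $d_a=\dim V_a$. At depth $\ell\ge1$ put $d_a=n_a-d_{a'}-d_{a''}$, where $n_a$ is the least integer for which $\mathbb E\,d_a\ge k2^{\ell/2}$. By induction, $n_a=O(k2^{\ell/2})$ and
$$d_a=\mathrm{const}_a+(-1)^\ell\sum_{i\in I_a}(1-x_i). \tag{5}$$
Each depth has at most $2m$ registers, so $\sum_an_a=O(km^{3/2})$. By Hoeffding's inequality, $\mathbb P[d_a<0]\le e^{-2k^2}$. Hence all $d_a$ are nonnegative except with probability at most $m^{-2}$.

*The matrices.* Draw the $W_a$ independently as in Lemma 4.6, with $R=m^4$. Fix an $x$ for which all $d_a\ge0$, and proceed by depth. If $\dim V_{a'}=d_{a'}$ and $\dim V_{a''}=d_{a''}$, these dimensions sum to at most $n_a$. Lemma 4.6 then applies conditionally on the earlier depths. When it succeeds, $W_a$ is injective on $V_{a'}\oplus V_{a''}$, so $\dim V_a=d_a$. The total failure probability is at most $\sum_a2n_a/R\le m^{-2}$.

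By Markov's inequality, we can fix matrices with two properties. The size is $O(k^3m^{3/2})$. All but a fraction $1/m$ of the inputs are regular with $\kappa=2^{O(k^2)}$ and have $\dim V_a=d_a$ throughout. Proposition 4.5 applies with $b=O(k^4)$, which gives the stated conditions on $N$ and $\tau$.

*Decoding.* By (5), the decoder obtains every sum $S_\omega=\sum_{\omega\cdot i=0}x_i$ to within $2\alpha/r$. It thus obtains every Walsh coefficient $\sum_i(-1)^{\omega\cdot i}x_i=2S_\omega-S_0$ to within $6\alpha/r$. As in [12], invert the transform to get $\tilde x$, and round. Parseval's identity gives $\|\tilde x-x\|^2\le36(\alpha/r)^2$. Each wrongly rounded bit contributes at least $1/4$ to this squared error. ■

### D. Characterizing the Privacy Trade-off

**Theorem 4.8:** Let $0<\epsilon\le1$, $\epsilon N\ge C$, $0\le\delta\le\epsilon/100$ and $0\le\tau\le\exp(-C\log^4N)$. Suppose a mechanism is $(\epsilon,\delta)$-DP on unit networks, and is $(\alpha,\tau)$-accurate with probability at least $0.9$ on each of them. Then
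$$\alpha\ge\frac{c\,N^{1/3}\epsilon^{-2/3}}{\log^{7/3}(\epsilon N)}.$$

*Proof:* Apply Theorem 4.7 with $r=\lfloor1/\epsilon\rfloor$ and the largest admissible $m$. Then $\sqrt m\ge c(\epsilon N)^{1/3}/\log^{7/3}(\epsilon N)$. By group privacy, the decoded string is a $(1,e/100)$-DP function of the bits of $x$.

Fix all bits but one. Let $p_0,p_1$ be the probabilities of decoding that bit wrongly when it equals $0$ and $1$. Privacy gives $1-p_1\le ep_0+e/100$, and the same with $p_0,p_1$ exchanged. Hence $(p_0+p_1)/2>0.26$.

For uniform $x$, accuracy bounds the expected fraction of wrong bits by $0.1+1/m+144\alpha^2/(r^2m)$. Therefore $\alpha\ge cr\sqrt m$, and $r\ge1/(2\epsilon)$. ■

**Remark 4.9:** For $\tau=\exp(-C\log^4N)$ and inverse polynomial $\delta\le\epsilon/100$, Theorems 3.1 and 4.8 agree in both $N$ and $\epsilon$, up to a power of $\log N$. The mechanism of Theorem 3.1 hides any rank-one change of a weighted network. Hiding one link of an unweighted network of degree five is thus essentially as costly.

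## V. Eigenvalue Estimation Under Pure Privacy

For $\delta=0$ we need exponentially many networks that differ in few links but whose spectra are far apart.

### A. Encoding a Message in the Links

We use the standard line decoding of Reed–Muller codes [14].

**Lemma 5.1:** Let $D\ge2$, $q=2^h\ge4$ and $m=4q^{D+1}$. For some $k$ with $h(q/2D)^D\le k\le hq^D$, there are an encoding $\beta\mapsto x(\beta)$ from $\{0,1\}^k$ to $\{0,1\}^m$ and matrices $W_1,\dots,W_k$ such that:

(i) Each $x(\beta)$ has $m/2$ zeros, and any two differ in at most $8q^D$ positions.

(ii) Each $W_j$ has $m$ columns, at most $m$ rows and entries in $\{0,\pm1\}$. It has at most four nonzero entries per row and two per column.

(iii) Let $\Pi$ project onto the zero coordinates of $x(\beta)$. Then $\mathrm{rank}(W_j\Pi)=\mathrm{const}+q^{D-1}\beta_j$, and the nonzero singular values of $W_j\Pi$ are at least $2/q^2$.

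*Proof:* Fix $S\subset\mathbb F_q$ with $|S|=\lfloor(q-2)/D\rfloor+1$, and a basis of $\mathbb F_q$ over $\mathbb F_2$. A message of $k=h|S|^D$ bits specifies a function $S^D\to\mathbb F_q$. Interpolate it by a polynomial $f$ of degree less than $|S|$ in each variable. Its total degree is at most $q-2$.

For $z\in\mathbb F_q^D$ and $a\in\mathbb F_q$, let $c_{z,a}$ be the indicator of $f(z)=a$. Let $x(\beta)$ contain two copies of each $c_{z,a}$ and two of each $1-c_{z,a}$. This gives (i).

The sum of $f$ over any line is zero. So $f(z)$ is the sum of $f$ over the other points of any line through $z$, and there are at least $q^{D-1}$ such lines. Each binary coordinate of $f(z')$ is the parity of $q/2$ of the bits $c_{z',a}$. Hence there are $q^{D-1}$ disjoint sets, each of $\ell=q(q-1)/2$ indicator bits, whose parities all equal $\beta_j$.

For each of these sets, arrange $\ell$ pairs of vertices in a ring. Assign one bit $c$ of the set to each two consecutive pairs. Join these pairs by two parallel edges labeled by the copies of $c$, and by two crossed edges labeled by the copies of $1-c$. The edges whose label is zero form two cycles of length $\ell$ if $\beta_j=0$, and one cycle of length $2\ell$ if $\beta_j=1$.

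Let $W_j$ be the signed incidence matrix of the disjoint union of these $q^{D-1}$ graphs, with zero columns for unused coordinates. Then (ii) holds. The rank of an incidence matrix is the number of vertices minus the number of components. For a cycle of length at most $q^2$, the least nonzero singular value is at least $2\sin(\pi/q^2)\ge2/q^2$. This gives (iii). ■

### B. Spreading the Message Over the Spectrum

The windows in Lemma 4.3 are too narrow to affect the mean error. The next construction gives each of the $k$ message bits a window of width nearly $1/k$ when $D$ is large.

**Lemma 5.2:** In the setting of Lemma 5.1, there is a symmetric $M(x)=M(0)+2\,\mathrm{diag}(x,0)$ of order $O(km)$, where $M(0)$ has boundedly many nonzero entries per row and absolute row sums at most $8$. There are also disjoint intervals $I_j$, one for each message bit and each of length at least $c/(q^4k\log k)$, such that
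$$F_{M(x(\beta))}(t)=\mathrm{const}_j-q^{D-1}\beta_j\quad\text{for all }t\in I_j\text{ and all }\beta.$$

*Proof:* Put $K=3k$, renumber the message bits as $j=k+1,\dots,2k$, and let $\phi(y)=2-2\cos(\pi y/K)$.

For each coordinate $e$ of $x$, take the Laplacian of a path with nodes $p=1,\dots,K$, and add $2x_e$ to its last diagonal entry. Its eigenvalues are $\phi(y)$ for $y=i+x_e/2$, $0\le i<K$. The corresponding unit eigenvectors are
$$\sqrt{2/K}\,\cos\big(\pi y(p-\tfrac12)/K\big),$$
except that the vector is the constant $1/\sqrt K$ when $y=0$.

Since $\pi j/K\in[\pi/3,2\pi/3]$, we can choose $p_j\in\{j,j+1\}$ with $|\cos(\pi j(p_j-\frac12)/K)|\ge1/2$. For each row $v$ of $W_j$, add a coordinate, called a *resonator*, with diagonal entry $\phi(j)$. Couple it to node $p_j$ of path $e$ by the entry $a(W_j)_{ve}/\sqrt K$. Here $a=c_0/(q^2\log K)$ and $c_0$ is a small constant. This defines $M(x)$. Each path node serves at most two values of $j$, so the row bounds hold.

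Pass to the eigenbases of the paths. Then $M(x)$ is a diagonal matrix plus the coupling $A$. Let group $i$ consist of the $i$th modes of all paths and the resonators of $W_i$, if there are any. Since $\|W_j\|\le\sqrt8$, the block of $A$ between any two groups has norm at most $4a/K$.

Fix $j$, and let $I_j$ consist of the points
$$t=\phi(j)+\frac{a\sigma}K,\qquad\frac1{4q^2}\le\sigma\le\frac1{2q^2}.$$
We have $|\phi(y)-\phi(j)|\ge2|y-j|/K$ for $y\in[0,K]$, so these intervals are disjoint. Call a coordinate *resonant* if its diagonal entry is $\phi(j)$. The resonant coordinates are the resonators of $W_j$ and the $j$th modes of the paths with $x_e=0$. Their number does not depend on $\beta$.

Let $\Delta$ be the diagonal of $M(x)-tI$ on the other coordinates. Its number of negative entries does not depend on $x$. Its entries in group $i$ have modulus at least $(1+|i-j|)/(4K)$. Let $A'$ be the coupling among these coordinates, and $B$ their coupling to the resonant ones. Since $\sum_i4K/(1+|i-j|)=O(K\log K)$, the block bounds give
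$$\big\||\Delta|^{-1/2}A'|\Delta|^{-1/2}\big\|=O(a\log K),\qquad\big\|B|\Delta|^{-1/2}\big\|^2=O\!\left(\frac{a^2\log K}K\right).$$
For small $c_0$ the first norm is below $1/2$, so $\Delta+A'$ has the inertia of $\Delta$. Its Schur complement is
$$\frac aK\left(\begin{bmatrix}0&\gamma W\\\gamma W^T&0\end{bmatrix}-\sigma I+O(a\log K)\right),$$
where $W$ consists of the columns of $W_j$ with $x_e=0$, and $|\gamma|\ge1/\sqrt2$.

The displayed block matrix has $\mathrm{rank}\,W$ eigenvalues that are at least $1/q^2$, and its other eigenvalues are nonpositive. For small $c_0$, the error term has norm below $1/(4q^2)$. The Schur complement is therefore invertible with exactly $\mathrm{rank}\,W$ positive eigenvalues. The inertia formula and Lemma 5.1(iii) finish the proof. ■

### C. Characterizing the Estimation Error

**Theorem 5.3:** For every $\eta>0$ there are $c_\eta,C_\eta>0$ such that the following hold when $0<\epsilon\le1$ and $\epsilon N\ge C_\eta$.

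(i) For every $(\epsilon,0)$-DP mechanism, there is a weighted network of bounded degree on which
$$\mathrm{err}\ge c_\eta(\epsilon N)^{-1/2-\eta}$$
with probability at least $1/2$.

(ii) Let $\tau\le N^{-C}$. If an $(\epsilon,0)$-DP mechanism is $(\alpha,\tau)$-accurate with probability at least $1/2$ on every unit network, then $\alpha\ge c_\eta N(\epsilon N)^{-1/2-\eta}$.

*Proof:* Fix $D\ge2$ with $7/(2D+2)\le\eta$. Put $r=\lfloor1/\epsilon\rfloor$, and let $q$ be the largest power of two with $rq^{2D+2}\le N$. By the choice of $C_\eta$, we may assume that $q$ is large in terms of $D$. Since $q^{2D+2}\le N/r<(2q)^{2D+2}$ and $N/r\le2\epsilon N$,
$$e_0:=\frac{rq^{D-6}}N\ge\frac{q^{-D-8}}{2^{2D+2}}\ge c_\eta(\epsilon N)^{-1/2-\eta}.$$

By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of all messages. Greedy selection gives a set $\mathcal B$ of at least $e^{k/8}$ messages with pairwise distances at least $k/4$.

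Suppose that each bit of $x(\beta)$ controls $r$ links, as in Lemma 4.1(i). Then there cannot be disjoint events $S_\beta$, $\beta\in\mathcal B$, with $\mathbb P[\mathcal M(P(x(\beta)))\in S_\beta]\ge1/2$. Indeed, any two of these networks are within $8rq^D$ adjacency steps. Evaluating all the events on one network and using group privacy would give
$$1\ge\tfrac12\exp(k/8-8q^D).$$
This is false for large $q$, because $k\ge(q/2D)^D\log q$.

(i) Apply Lemma 4.1, with $\mu=8$, to the matrix of Lemma 5.2. This needs $O(rq^{2D+1}\log q)\le N$ agents and gives networks of bounded degree. By (1), the spectra for distinct messages in $\mathcal B$ are at mean distance at least
$$\frac1N\cdot rq^{D-1}\cdot\frac k4\cdot\frac c{q^4k\log k}\ge2e_0.$$
The events that the estimate has mean error below $e_0$ for $P(x(\beta))$ are therefore disjoint. So one of them has probability below $1/2$ on its own network.

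(ii) The matrices $W_j$ form a program of depth one and size $O(km)$. Every $x(\beta)$ is regular with $\kappa=\max(k,q^2)$. Proposition 4.5 applies with $b=O(D\log q)=O(\log N)$. If $\alpha<rq^{D-1}/4$, its decoder recovers $\beta$ exactly from any accurate estimate, which again gives forbidden disjoint events. Hence $\alpha\ge rq^{D-1}/4\ge Ne_0$. ■

**Remark 5.4:** Fix $\epsilon\le1$. Theorem 3.1 with $\tau=1/N$, inequality (2) and Theorem 5.3(i) show that the optimal worst-case expected mean error under pure privacy is $N^{-1/2+o(1)}$. With inverse polynomial $\delta$, the mechanism of Theorem 3.1 achieves $N^{-2/3}\mathrm{polylog}(N)$. Insisting on $\delta=0$ therefore costs a polynomial factor.

## VI. Conclusion

An administrator can learn the spectrum of a large consensus network with vanishing mean error while every link stays private, but no estimator removes the cost of privacy. At a fixed privacy level, the worst-case mean error over weighted networks under pure privacy is $N^{-1/2+o(1)}$. With inverse polynomial $\delta$ and at resolution $\exp(-C\log^4N)$, the worst-case rank error is $N^{1/3}$ up to logarithmic factors. Below that level, the eigenvalues of suitable sparse unweighted networks give away most of their secret links.

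We have not determined the optimal mean error for $\delta>0$, because the attack of Section IV uses narrow spectral windows. It is also open whether agents who only perturb their own measurements can attain the bounds of Theorem 3.1.

## References

[1] V. Katewa, A. Chakrabortty and V. Gupta, "Protecting Privacy of Topology in Consensus Networks," *American Control Conference*, 2015.

[2] R. Olfati-Saber, J. A. Fax and R. M. Murray, "Consensus and Cooperation in Networked Multi-Agent Systems," *Proceedings of the IEEE*, Vol. 95, 2007.

[3] C. Dwork and A. Roth, "The Algorithmic Foundations of Differential Privacy," *Foundations and Trends in Theoretical Computer Science*, Vol. 9, 2014.

[4] Y. Wang, X. Wu and L. Wu, "Differential Privacy Preserving Spectral Graph Analysis," *PAKDD*, 2013.

[5] B. Chen, C. Hawkins, K. Yazdani and M. Hale, "Edge Differential Privacy for Algebraic Connectivity of Graphs," arXiv:2104.00654, 2021.

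[6] C. Hawkins, B. Chen, K. Yazdani and M. Hale, "Node and Edge Differential Privacy for Graph Laplacian Spectra: Mechanisms and Scaling Laws," arXiv:2211.15366, 2022.

[7] J. Liu, J. Upadhyay and Z. Zou, "Optimal Bounds on Private Graph Approximation," arXiv:2309.17330, 2023.

[8] C. Fan, J. Liu, P. Peng, H. Xu and Z. Zou, "Private Approximation of Graph Spectra and Cuts via Spectral Amplifiers," arXiv:2607.18846, 2026.

[9] M. Boedihardjo, T. Strohmer and R. Vershynin, "Private Measures, Random Walks, and Synthetic Data," *Probability Theory and Related Fields*, 2024.

[10] P. Jain, S. Raskhodnikova, S. Sivakumar and A. Smith, "The Price of Differential Privacy under Continual Observation," *ICML*, 2023.

[11] I. Dinur and K. Nissim, "Revealing Information While Preserving Privacy," *PODS*, 2003.

[12] C. Dwork and S. Yekhanin, "New Efficient Attacks on Statistical Disclosure Control Mechanisms," *CRYPTO*, 2008.

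[13] M. Hardt and K. Talwar, "On the Geometry of Differential Privacy," *STOC*, 2010.

[14] S. Yekhanin, "Locally Decodable Codes," *Foundations and Trends in Theoretical Computer Science*, Vol. 6, 2012.

[15] B. Reichardt and R. Špalek, "Span-Program-Based Quantum Algorithm for Evaluating Formulas," *STOC*, 2008.

[16] Y. Bilu and N. Linial, "Lifts, Discrepancy and Nearly Optimal Spectral Gap," *Combinatorica*, Vol. 26, 2006.

[17] S. Bravyi, D. DiVincenzo and D. Loss, "Schrieffer–Wolff Transformation for Quantum Many-Body Systems," *Annals of Physics*, Vol. 326, 2011.

[18] R. Kyng and P. Zhang, "Hardness Results for Structured Linear Systems," *FOCS*, 2017.

[19] M. Luby, "LT Codes," *FOCS*, 2002.

[20] R. Bhatia, *Matrix Analysis*, Springer, 1997.
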